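# Exact Waterfilling for Multiple-Access Channels With Energy Harvesting Transmitters and Finite Batteries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive waterfilling finds the throughput-optimal power allocation of one energy harvesting transmitter with an unlimited battery exactly, in finitely many steps. We extend this guarantee to the sum throughput of $N$ single-antenna transmitters sharing a Gaussian fading channel over $K$ epochs, with gains and energy arrivals known in advance. Batteries may be finite and leaky, peak powers may be limited, and there may be $M$ lossy energy transfer links over all epochs. The proposed network waterfilling (NWF) algorithm yields an exact optimum in $O(L^3\log^2L)$ arithmetic operations and comparisons, where $L=NK+M$. The bound does not depend on the numerical data or on a tolerance. Operations are counted at unit cost, and no bound on bit lengths is claimed. An example shows that the result cannot extend to unequally weighted user rates.**

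***Index Terms*—Energy harvesting, exact solution, generalized flow, multiple access, waterfilling.**

## I. Introduction

An energy harvesting transmitter must decide in every epoch how much energy to spend and how much to store. When several transmitters share a receiver, these decisions are coupled both across time and across users.

In [1, Proposition 2], He, Zhao, Zhou, and Niu show that recursive geometric waterfilling solves the single-link problem of [2] and [3] exactly in finitely many loops, provided that the battery is unlimited. The single link is now well understood. The algorithm of [4] and the reduction of [5] solve it in $O(K\log K)$ operations, even with a finite battery. In [6], the multiple-access problem with battery and peak limits is solved by iterative waterfilling at $O(NK^2)$ operations per iteration. That method may reach the optimum only in the limit. In [7], lossy energy transfer between transmitters is studied.

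The closest general results concern network flows. In [8], concave generalized flows are computed in time that depends on the accuracy or, for exact solutions, on the bit length of the data. Operation counts independent of the data are known in two special cases. The first is the linear Fisher market [9], [10], which covers our problem when there are no battery or peak limits. The second is generalized flow with a linear objective [11]–[13], which allows such limits but not logarithmic rates.

In this paper, we handle limits and logarithmic rates together. To our knowledge, this gives the first exact algorithm for the problem of [6] whose operation count is polynomial in $N$ and $K$ alone. On sparse networks, the count matches that of [12] for the linear case. For $N=1$, the method of [4] and [5] remains faster.

Our algorithm builds on that of Olver and Végh [12]. From it we take integer flows under continuously scaled prices, the safety invariant, and the accounting for contractions. Continuous scaling originates in [11], and contraction of arcs with large flow in [14]. The new difficulty is that a node's supply and its logarithmic demand can nearly cancel, so that scaling may continue forever without a contraction. We resolve this with the affine price caps of Section IV-A and the analysis of Section IV-C.

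Section II states the problem, and Section III gives its network form. Section IV presents NWF and the main result, Proposition 4. Section V treats completion time, Section VI gives examples, and Section VII concludes.

## II. System Model and Problem Statement

Epoch $k$ has weight $w_k>0$, proportional to its length. In this epoch, transmitter $j$ has channel gain $a_{jk}\ge0$, harvests $E_{jk}\ge0$, spends $s_{jk}$, and stores $B_{jk}$, with $B_{j0}=0$. A fraction $\eta_{jk}\in(0,1]$ of its previously stored energy survives.

There are $M\ge0$ triples $(i,j,k)$ for which transmitter $i$ may send energy $t_{ijk}$ to $j$ in epoch $k$, with efficiency $\theta_{ijk}\in(0,1]$. Given limits $P_{jk},C_{jk}\in[0,\infty]$, the problem is

$$\begin{aligned}\max\quad&\sum_{k=1}^K w_k\log\Big(1+\sum_{j=1}^N a_{jk}s_{jk}\Big)\\ \text{subject to}\quad&s_{jk}+B_{jk}+\sum_i t_{jik}\le E_{jk}+\eta_{jk}B_{j,k-1}+\sum_i\theta_{ijk}t_{ijk}\\&0\le s_{jk}\le P_{jk},\quad 0\le B_{jk}\le C_{jk},\quad t_{ijk}\ge0.\end{aligned}\tag{1}$$

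The problem solved in [1] is the case $N=1$, $M=0$, $\eta=1$, $P=C=\infty$.

An *operation* is an addition, subtraction, multiplication, division, or comparison. Logarithms are natural, $c^+=\max\{c,0\}$, and $c^-=\max\{-c,0\}$.

## III. Waterfilling on a Network With Gains

### A. Network Form

Consider a directed graph with $n\ge2$ nodes and at most $m$ arcs, where $n\le m\le n^2$. Arc $a$ has a gain $\gamma_a>0$. Node $v$ has a supply $b_v$ of either sign and a weight $w_v\ge0$. A flow $f\ge0$ leaves at $v$ the amount

$$h_v(f)=b_v+\sum_{a\text{ into }v}\gamma_af_a-\sum_{a\text{ out of }v}f_a .$$

The network problem and its dual are

$$\max_{f\ge0}\ \sum_v w_v\log h_v(f)\quad\text{subject to } h_v(f)\ge0\ \ \forall v,\tag{2}$$

$$\min_{p\ge0}\ D(p)=\sum_v(b_vp_v-w_v\log p_v)\quad\text{subject to }\gamma_ap_v\le p_u\ \ \forall a=(u,v).\tag{3}$$

Logarithms with zero weight are omitted. We call $p_v$ a *price*. Its reciprocal plays the role of a water level.

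To put (1) in the form (2), create a node $(j,k)$ with supply $E_{jk}$ and weight $0$, and a node $k$ with supply $1$ and weight $w_k$. Introduce the following arcs:

- from $(j,k)$ to $k$, with gain $a_{jk}$ and capacity $P_{jk}$, if $a_{jk}>0$;
- from $(j,k)$ to $(j,k+1)$, with gain $\eta_{j,k+1}$ and capacity $C_{jk}$, if $k<K$;
- from $(i,k)$ to $(j,k)$, with gain $\theta_{ijk}$, for each transfer link.

Finite capacities are removed by a standard device. Replace an arc $(u,v)$ of gain $\gamma$ and capacity $c$ by a node $o$ of supply $c$ and weight $0$, an arc $(o,u)$ of gain $1$, and an arc $(o,v)$ of gain $\gamma$. Then subtract $c$ from $b_u$.

An original flow $\phi\in[0,c]$ corresponds to $f_{ov}=\phi$ and $f_{ou}=c-\phi$. Conversely, $h_o\ge0$ implies that $\phi=f_{ov}$ respects the capacity and leaves at least as much at $u$. Thus (1) is equivalent to an instance of (2) with $n=O(NK)$ and $m=O(L)$. The negative supplies created here are what take the problem outside the Fisher model.

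### B. Supported Prices and Optimality

Fix a feasible $p>0$, and let $\sigma_v=b_vp_v-w_v$. An arc is *tight* if its constraint in (3) is an equality. A *money flow* is a vector $g\ge0$ on the arcs that vanishes off the tight arcs. Let $\mathrm{out}_v(g)$ be its outflow minus its inflow at $v$, without gains. We call $p$ *supported* if some money flow satisfies $\mathrm{out}_v(g)\le\sigma_v$ for every $v$.

The network of (1) has an explicit supported vector. Let $\bar a=\max\{1,\max a_{jk}\}$ and $\lambda=\bar a\max_kw_k$. Give the nodes $k$ price $\lambda/\bar a$ and all other nodes price $\lambda$. These prices are feasible, and sending $\lambda c$ on each arc $(o,u)$ supports them.

*Proposition 1:* Let $p$ be supported.

1. Problem (3) has a minimizer, and $D(p)-\min D\le\sum_v\sigma_v$.
2. If a money flow $g$ has $g_a>\sum_v(\sigma_v-\mathrm{out}_v(g))^+$, then $a$ is tight for some minimizer.
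3. Let $p^*$ be any minimizer. Put $h_v^*=w_v/p_v^*$ if $w_v>0$, and $h_v^*=0$ otherwise. Flows with $h(f)\ge h^*$ exist, and each is optimal for (2).

*Proof of Proposition 1:* For feasible $p'$, put $r_v=p'_v/p_v$. Then $r_u\ge r_v$ on every arc $(u,v)$ that is tight for $p$. For any money flow $g$, with $\zeta_v=\sigma_v-\mathrm{out}_v(g)$,

$$D(p')=\sum_{a=(u,v)}g_a(r_u-r_v)+\sum_v\zeta_vr_v+\sum_vw_v(r_v-\log r_v)-\sum_vw_v\log p_v.\tag{4}$$

1) Choose $g$ with $\zeta\ge0$. Replacing $r$ by $\min\{r,1\}$ preserves feasibility and increases no term of (4). By compactness and lower semicontinuity, there is a minimizer with $r\le1$. The first two sums are nonnegative and $r-\log r\ge1$. Comparison with $r\equiv1$ gives the bound.

2) Take a minimizer with $r\le1$, and suppose that $a=(i,j)$ has $r_j<r_i$. Add a small $\delta>0$ to $r$ on the set $X=\{v:r_v\le r_j\}$. Each constraint has the form $c\,r_v\le r_u$ with $c\le1$, so feasibility is preserved.

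Now use (4) with the given $g$. No arc that is tight for $p$ leaves $X$, so the first sum falls by at least $\delta g_a$. The second rises by at most $\delta\sum_v\zeta_v^+$. The third does not rise, because $r-\log r$ decreases on $(0,1]$. This contradicts minimality.

3) The constraints of (3) are linear, so Karush–Kuhn–Tucker multipliers exist. They form a flow $f$ on the arcs tight for $p^*$, with $h_v(f)\ge h_v^*$ and equality when $p_v^*>0$. Every feasible flow $f'$ therefore satisfies

$$\sum_vp_v^*h_v(f')\le\sum_vb_vp_v^*=\sum_vp_v^*h_v(f)=\sum_vw_v .$$

By concavity, $\sum_{w_v>0}w_v\log(h_v(f')/h_v^*)\le\sum_{w_v>0}(p_v^*h_v(f')-w_v)\le0$. ∎

## IV. Proposed Network Waterfilling

### A. Algorithm NWF

NWF lowers prices and merges nodes. Throughout, $n$ and $m$ refer to the original network, and $\varepsilon=1/(2n)$.

The state consists of supported prices $p$, a decreasing unit $\Delta>0$, and an integer money flow $x$, measured in units of $\Delta$. Each positive original weight $w$ is initially *off*. It is switched *on* when $\Delta$ reaches $w/\varepsilon$. Let $\hat w_v$ be the sum of the weights in node $v$ that are on. The word "supported" always refers to the true weights. Define

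$$z_v=\frac{b_vp_v-\hat w_v}{\Delta},\qquad y_v=\mathrm{out}_v(x),\qquad e_v=z_v-y_v,\qquad q_v=\frac{p_v}{\Delta}.$$

We call $e_v$ the *excess* of $v$, and we call $v$ a *sink* if $y_v<0$.

The *residual graph* contains every arc and, when $x_a>0$, the reverse of $a$ with gain $1/\gamma_a$. The prices satisfy the constraints of (3) on all residual arcs, so no residual cycle has gain above $1$. Let $\Gamma_{vu}$ be the largest product of gains on a residual path from $v$ to $u$. Here $\Gamma_{vv}=1$, and $\Gamma_{vu}=0$ if there is no path.

**Descent.** A descent starts from the current values $p^0$ and $\Delta_0$, and keeps $x$ and $\hat w$ fixed. Its *sources* are the nodes with $z_v>0$ at the start. They have $b_v>0$. For each source, use the starting values to set

$$\kappa_v=\max\{z_v,y_v+2\},\qquad \Delta_v=\Delta_0z_v/\kappa_v .$$

All sources receive caps of the same type, either

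$$\ell_v(\Delta)=p_v^0\Delta/\Delta_v\quad\text{(linear)}\qquad\text{or}\qquad\ell_v(\Delta)=(\hat w_v+\kappa_v\Delta)/b_v\quad\text{(affine)}.$$

Both types satisfy $\ell_v(\Delta_0)\ge p_v^0$, and they coincide if $\hat w_v=0$. As $\Delta$ decreases, the prices follow

$$p_u(\Delta)=\min\Big\{p_u^0,\ \min_{v\text{ source}}\ell_v(\Delta)/\Gamma_{vu}\Big\},\tag{5}$$

where division by zero gives $\infty$. Note that $p(\Delta_0)=p^0$.

If $p_u=\ell_v/\Gamma_{vu}$, we say that $u$ is *attached* to the *root* $v$. Since $p_u\le p_v/\Gamma_{vu}\le\ell_v/\Gamma_{vu}$, we then have $p_v=\ell_v$, and a highest-gain residual path from $v$ to $u$ is tight.

The descent stops at the largest $\Delta\in(0,\Delta_0]$ at which one of the following events holds.

- **(S)** A weight that is off equals $\varepsilon\Delta$.
- **(A)** An attached node has excess at most $-\varepsilon$.
- **(R)** A root has excess at most $1$.

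These conditions are closed, so a largest value exists if any event occurs.

**Merge.** To merge along a tight arc $(i,j)$ of gain $\gamma$, substitute $p_j=p_i/\gamma$ in (3). The new node has price $p_i$, supply $b_i+b_j/\gamma$, and weight $w_i+w_j$. Gains at $j$ are rescaled accordingly. The resulting loops have gain at most $1$ and are deleted. The quantities $\sigma,\hat w,z,y,e$ all add under a merge.

**Algorithm 1** Pseudocode for NWF

1. Input supported prices $p$. Set $x=0$ and $\Delta=1+\max_v(|b_v|p_v+w_v/\varepsilon)$, with all weights off. Repeat lines 2–5 for steps $1,2,\ldots$
2. Perform a descent. Use affine caps if $n$ divides the step number, and linear caps otherwise.
3. If no event occurs for any $\Delta>0$, take $\lim_{\Delta\to0}p(\Delta)$, undo the substitutions, and **return** the result.
4. If (S) holds, switch that weight on. Otherwise, if (A) holds at $u$, *push* one unit of $x$ from a root of $u$ to $u$ along a simple tight residual path. Otherwise, change nothing.
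5. While some arc has $x_a>6n$:
   - Merge its ends into a node $v$.
   - While $y_v<0$ and $e_v>1-\varepsilon$, *cancel* one unit of $x$ on a directed path from a node with positive $y$ to $v$.

The paths in line 5 exist by flow decomposition.

### B. Optimality of NWF

We first record three facts.

**(F1)** In a descent, $p_v$ does not increase and $q_v$ does not decrease. This holds because (5) is a minimum of affine functions of $\Delta$ with nonnegative coefficients. Consequently,

$$z_v/q_v=b_v-\hat w_v/p_v$$

never increases during the life of a node, even when weights are switched on. In particular, a nonpositive $z_v$ never increases.

**(F2)** In a descent, $e_v$ never exceeds the larger of $2$ and its starting value.

For a nonsource, this follows from (F1). For a source, we need $z_v\le\kappa_v$, which is immediate for affine caps. For linear caps, it follows from $p_v\le p_v^0$ when $\Delta\ge\Delta_v$. When $\Delta\le\Delta_v$, we have $z_v\le b_vp_v^0/\Delta_v-\hat w_v/\Delta\le\kappa_v$.

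**(F3)** A root has $e_v\ge1$, and has had $e_v\ge2$ at some moment of the current descent. If the caps are affine or $\hat w_v=0$, it has $e_v\ge2$ now.

The last claim holds because then $z_v=\kappa_v$. With linear caps, (5) takes the form

$$p_u(\Delta)=p_u^0\min\{1,\Delta/\bar\Delta_u\},\qquad\bar\Delta_u=\max_{v\text{ source}}\Delta_v\Gamma_{vu}p_u^0/p_v^0,\tag{6}$$

where an empty maximum is $0$. Hence $v$ is a root exactly when $\bar\Delta_v=\Delta_v\ge\Delta$. Its excess is at least $2$ at $\Delta_v$, and event (R) prevents it from falling below $1$.

*Proposition 2:* The following statements hold throughout every descent and before every merge.

- **(I1)** The prices are supported, and $x$ is an integer money flow.
- **(I2)** Every sink has $e_v\le1-\varepsilon$.
- **(I3)** The quantity $\Pi=\sum_v\lceil(e_v-2)^+\rceil$ starts at $0$. It increases only through merges and their cancellations, by at most $4$ per merge. Hence $\sum_ve_v^+\le6n$.

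If NWF returns, its output minimizes (3).

*Proof of Proposition 2:* The statements hold initially. A descent preserves (I3) by (F2). It preserves (I2) by (F1), since (I2) gives $z_v\le-\varepsilon$ at a sink.

Formula (5) is a minimum of vectors that satisfy the constraints on all residual arcs. The prices therefore stay feasible, and arcs with $x_a>0$ stay tight.

To prove that they stay supported, fix a moment of the descent. Let $U=\{u:p_u<p_u^0\}$, and let $T$ be its complement. No arc from $U$ to $T$ was tight at the start, since it would now be violated. The old supporting flow, restricted to arcs inside $T$, therefore still supports $T$.

The flow $x$ uses no arc between $U$ and $T$, since such an arc cannot be tight at both times. Each $u\in U$ was already attached slightly earlier, so $e_u\ge-\varepsilon$. Its tight path from a root lies in $U$, because a node of $T$ on that path would force $p_u\ge p_u^0$.

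Starting from $x$, send to each $u\in U$ the additional amount $\varepsilon+(w_u-\hat w_u)/\Delta$ along this path. Each weight that is off is at most $\varepsilon\Delta$, so these amounts total at most $2n\varepsilon=1$. Every arc used in reverse carries at least one unit, and every root has excess at least $1$. The result, multiplied by $\Delta$, is thus a money flow supporting $U$. This proves (I1) for descents.

A switch only lowers an excess. A push starts at a node with $e_v\ge1$, which is not a sink, and it leaves its target with excess at most $1-\varepsilon$. Both preserve (I1)–(I3).

A merge preserves (I1), by adding the two support inequalities, and raises $\Pi$ by at most $2$. The cancellations restore (I2) at the merged node $v$ and create no other sink. A cancellation with $e_v>2$ does not increase $\Pi$. At most two occur with $e_v\le2$, and each adds at most $1$. This proves (I3).

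Since $\sigma_v-\mathrm{out}_v(\Delta x)\le\Delta e_v$, part 2 of Proposition 1 shows that every substitution retains a minimizer. Minimizers of the merged problem therefore lift to minimizers of the original one.

Finally, suppose that a descent has no event. Then all weights are on, and $\sum_v\sigma_v=\Delta\sum_ve_v\le6n\Delta$ as $\Delta\to0$. By part 1 of Proposition 1 and lower semicontinuity, the limit minimizes $D$. ∎

### C. Complexity Analysis

*Proposition 3:* From any supported prices, NWF returns after $O(mn\log n)$ steps and $O(mn(m+n\log n)\log n)$ operations.

*Proof of Proposition 3:* We bound an arbitrary finite initial part of the run.

*1) Sizes and rates.* At most $2n$ nodes ever exist. Let $\mathrm{vol}(v)$ be the sum of $1+\text{degree}$ over the original nodes in $v$. The total volume is at most $3m$.

Supported prices give $\sum_ve_v\ge0$, so $|e_v|\le6n$ by (I3). Since also $x_a\le6n+1$,

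$$|z_v|\le7n\,\mathrm{vol}(v),\qquad\sum_v|z_v|\le Z:=21nm.\tag{7}$$

Put $\Lambda=\log(2Z/\varepsilon)=O(\log n)$. Measure time by $\tau=-\log\Delta$, and let

$$\rho_v=\frac{d\log q_v}{d\tau}\in[0,1].$$

We ignore the finitely many breakpoints of (5). The rate $\rho_v$ is constant on each connected component of the support of $x$, and $y$ sums to zero on each component. Hence $\sum_vy_v\rho_v=0$.

*2) Three integral bounds.* A sink remains a sink until it is merged. By (I2) and (F1), it satisfies

$$|z_v|\ge\varepsilon,\qquad|y_v|\le|z_v|+1,\qquad d|z_v|/d\tau\ge\rho_v|z_v|.\tag{8}$$

Together with (7), this gives

$$\sum_v\int_{v\text{ is a sink}}\rho_v\,d\tau\le2n\Lambda.\tag{9}$$

Once $\hat w_v>0$, the ratio $\hat w_v/\Delta$ is at least $\varepsilon$, and it reaches $2Z$ within time $\Lambda$. From then on, $b_vp_v/\hat w_v=1+z_v\Delta/\hat w_v$ lies in $[1/2,3/2]$. Since $\hat w_v$ does not decrease, $p_v$ can fall by at most a further factor of $3$. As $1-\rho_v=-d\log p_v/d\tau$,

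$$\sum_v\int_{\hat w_v>0}(1-\rho_v)\,d\tau\le2n(\Lambda+\log3).\tag{10}$$

Next, $\Psi=\sum_vz_v^-$ is at most $Z$ and decreases only at merges. Merging $i$ and $j$ lowers it by at most

$$\min\{|z_i|,|z_j|\}\le7n\min\{\mathrm{vol}(i),\mathrm{vol}(j)\}.$$

Each unit of volume lies on the smaller side at most $\log_2(3m)$ times. The total increase of $\Psi$ is therefore $O(mn\log n)$. By (8) and (9),

$$\sum_v\int y_v^+\rho_v\,d\tau=\sum_v\int y_v^-\rho_v\,d\tau=O(mn\log n).\tag{11}$$

*3) Calm states.* A *milestone* is a switch, a merge, or a push that creates a sink. There are at most $4n$ milestones, and they divide the run into $O(n)$ *periods*.

Call a state *calm* if every node $u$ with $y_u\ne0$ satisfies three conditions:

- $\hat w_u=0$;
- $e_u>-\varepsilon$;
- $u$ is reached by a tight residual path from a node $v$ with $\hat w_v=0$ and $e_v\ge2$.

Calmness persists until the next milestone. Indeed, such a node $v$ is not a sink, so $z_v=b_vq_v>0$. This value cannot decrease, by (F1), and then (F2) keeps it constant. Now $q_u\le q_v/\Gamma_{vu}$ holds with equality and $q_u$ cannot decrease, so $q_u$ and $e_u$ are also constant. The next push must therefore end at a node with $y=0$, and that push is a milestone.

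By (F3), a descent with affine caps never ends in (R). If it starts in a calm state, it ends the period or the run. Thus each period has $O(n)$ steps after it becomes calm.

Now take a moment inside a descent at which the state is not calm. Choose a node $u$ violating the definition and a sink $r$ in its component of the support of $x$, so that $\rho_r=\rho_u$. There are three cases.

- If $u$ is not attached, then $\rho_r=1$.
- If $\hat w_u>0$, then $\rho_r+(1-\rho_u)=1$.
- Otherwise, $\hat w_u=0$ and $u$ is attached to a root $v$. Since no event holds, $e_u>-\varepsilon$. By (F3) and the choice of $u$, we must have $\hat w_v>0$. Also $\rho_v=\rho_u$, so $\rho_r+(1-\rho_v)=1$.

In each case, the integrands of (9) and (10) sum to at least $1$. The total time spent in states that are not calm is therefore $O(n\log n)$.

*4) Number of steps.* Apart from the last step and at most $n$ switches, every step ends with a push from a root $v$ or with (R) at a root $v$. Charge the step to $v$. Call it *exceptional* in any of these cases:

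- it is the first step charged to $v$;
- the previous step charged to $v$ left $e_v>1$;
- a cancellation has changed $y_v$ since that previous step.

The first case occurs at most $2n$ times. In the second, the previous step was a push from $e_v>2$, which lowered $\Pi$. This occurs at most $4n$ times. Each merge causes $O(n)$ cancellations, so the third case occurs $O(n^2)$ times.

For any other step, (F3) shows that $e_v$ has risen from at most $1$ to at least $2$ since the previous step charged to $v$. A push into $v$ leaves $e_v<1$, and a switch lowers $e_v$. Hence there is an interval between the two steps in which $y_v$ has a constant value $y\ge0$ and $z_v$ rises from $y+1$ to $y+2$. Over this interval, (F1) gives

$$\int\rho_v\,d\tau\ge\log\frac{y+2}{y+1}.$$

The intervals belonging to one node are disjoint.

If $y\ge1$, the interval contributes at least $\log(3/2)$ to (11). There are $O(mn\log n)$ such steps.

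If $y=0$, the interval lasts at least $\log2$. A period that spends time $t$ before becoming calm has at most $n(1+t/\log2)$ such steps in that part. Summing over periods and adding the calm parts gives $O(n^2\log n)$. The total number of steps is thus $O(mn\log n)$.

*5) Cost of a step.* Every residual arc $(u,v)$ has $\gamma p_v^0/p_u^0\le1$. Dijkstra's algorithm therefore applies in multiplicative form, with $O(m+n\log n)$ operations per run [15].

For linear caps, one multisource run gives all $\bar\Delta_u$ in (6). The first event at each node then takes $O(1)$ operations to find.

For affine caps, at most $n$ runs give all $\Gamma_{vu}$. For each $u$, we construct the lower envelope of the lines $\ell_v/\Gamma_{vu}$ in $O(n\log n)$ operations. On each piece, attachment and event (A) are linear inequalities in $\Delta$. Such a step costs $O(n(m+n\log n))$ and occurs once in $n$ steps.

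A push costs $O(m)$, and all merges and cancellations together cost $O(n^2m)$. The stated bound follows. ∎

### D. Main Result

*Proposition 4:* An exact optimal solution of (1) can be computed in $O(L^3\log^2L)$ operations, where $L=NK+M$.

*Proof of Proposition 4:* Section III gives a network with $n,m=O(L)$ and supported prices. By Propositions 2 and 3, NWF finds a minimizer $p^*$ of (3) within the bound. By part 3 of Proposition 1, it remains to solve the feasible system $f\ge0$, $h(f)\ge h^*$.

This is an uncapacitated generalized flow problem with node demands. The algorithm of [12], including its feasibility phase, solves such a problem in $O(mn(m+n\log n)\log n)$ operations. Section III-A converts the resulting flow into an optimal solution of (1). ∎

*Remark 1:* No logarithm is evaluated. Rational data therefore yield a rational optimal allocation.

## V. Transmission Completion Time Minimization

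As in [1], we measure completion time by the number of epochs used.

*Proposition 5:* Suppose that logarithms can also be evaluated at unit cost. Given $H>0$, the least $k\le K$ for which the first $k$ epochs can carry a total throughput of at least $H$ can be found, or shown not to exist, in $O(L^3\log^3L)$ operations.

*Proof of Proposition 5:* The optimal throughput is nondecreasing in the number of epochs, because an allocation can be extended by zeros. Binary search with Proposition 4 gives the result. ∎

## VI. Numerical Examples

All weights and gains below equal $1$. There is no leakage or transfer. Unspecified arrivals are zero, and unspecified limits are infinite.

*Example 1:* We trace NWF for $N=K=1$ and $E_{11}=1$. Here $n=2$, $\varepsilon=1/4$, and both prices start at $1$. The weight is switched on at $\Delta=4$. The $i$th push occurs at $\Delta=4/(8i+1)$, with both prices equal to $(i+1)\Delta$.

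The thirteenth push triggers a merge, giving one node with supply $2$ and weight $1$. Its next affine cap is $(1+2\Delta)/2$, and no event occurs in that descent. NWF returns the price $1/2$, so $h^*=2$ at the receiver and $s_{11}=1$.

*Example 2:* Let $N=2$, $K=3$, $E_{11}=E_{22}=3$, and $C_{12}=0$. The optimum is $s_{11}=s_{23}=2$ and $s_{12}=s_{22}=1$, which divides the six energy units equally among the epochs.

Alternating single-user waterfilling performs the updates $s_{12}\leftarrow(3-s_{22})/2$ and $s_{22}\leftarrow(3-s_{12})/2$. From zero, it produces $3/2,\,3/4,\,9/8,\,15/16,\ldots$ and never reaches the optimum. An exact single-link solver thus does not by itself give a finite multiuser algorithm.

*Example 3:* Let $N=K=2$ and $E_{11}=E_{22}=1$, but count the rate of user 1 twice. With the best decoding order, epoch $k$ contributes $\log(1+s_{1k})+\log(1+s_{1k}+s_{2k})$. Writing $s=s_{11}$, we must maximize

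$$2\log(1+s)+\log(2-s)+\log(3-s),\qquad0\le s\le1 .$$

The unique maximizer solves $4s^2-13s+7=0$ and equals $(13-\sqrt{57})/8$. It is irrational, so no finite sequence of operations on the data produces it. Proposition 4 therefore cannot extend to unequally weighted user rates.

## VII. Conclusion

We have extended exact finite waterfilling from one link with an unlimited battery to the offline sum throughput of any number of transmitters, with finite leaky batteries, peak limits, and lossy transfers. The number of arithmetic operations is polynomial in the size of the system and independent of its numerical data. We have not bounded the bit lengths of intermediate numbers, and we do not claim that the cubic dependence is optimal.

## References

[1] P. He, L. Zhao, S. Zhou, and Z. Niu, "Recursive waterfilling for wireless links with energy harvesting transmitters," *IEEE Trans. Veh. Technol.*, vol. 63, 2014.

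[2] O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus, and A. Yener, "Transmission with energy harvesting nodes in fading wireless channels: Optimal policies," *IEEE J. Sel. Areas Commun.*, vol. 29, 2011.

[3] C. K. Ho and R. Zhang, "Optimal energy allocation for wireless communications with energy harvesting constraints," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[4] T. Vidal, D. Gribel, and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," *INFORMS J. Optim.*, vol. 1, 2019.

[5] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink, "On a reduction for a class of resource allocation problems," arXiv:2008.11829, 2020.

[6] Z. Wang, V. Aggarwal, and X. Wang, "Iterative dynamic water-filling for fading multiple-access channels with energy harvesting," arXiv:1401.2376, 2014.

[7] K. Tutuncuoglu and A. Yener, "Energy harvesting networks with energy cooperation: Procrastinating policies," arXiv:1508.05084, 2015.

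[8] L. A. Végh, "Concave generalized flows with applications to market equilibria," *Math. Oper. Res.*, vol. 39, 2014.

[9] J. B. Orlin, "Improved algorithms for computing Fisher's market clearing prices," in *Proc. ACM STOC*, 2010.

[10] L. A. Végh, "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives," *SIAM J. Comput.*, vol. 45, 2016.

[11] L. A. Végh, "A strongly polynomial algorithm for generalized flow maximization," *Math. Oper. Res.*, vol. 42, 2017.

[12] N. Olver and L. A. Végh, "A simpler and faster strongly polynomial algorithm for generalized flow maximization," *J. ACM*, vol. 67, 2020.

[13] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," in *Proc. ACM STOC*, 2024.

[14] J. B. Orlin, "A faster strongly polynomial minimum cost flow algorithm," *Oper. Res.*, vol. 41, 1993.

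[15] M. L. Fredman and R. E. Tarjan, "Fibonacci heaps and their uses in improved network optimization algorithms," *J. ACM*, vol. 34, 1987.
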